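# Rationalizable Inference from Subjective Opinions: An Exact Characterization for Finitely Many Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondents to a poll often want its conclusion to agree with them. I study mechanisms without payments in which each agent has an opinion and a prediction of the opinions of others, and maximizes the expected support given to her own answer. She may hold any finitely supported conjecture consistent with her prediction. For two answers, Riley gave a necessary form for the continuous, neutral, and anonymous statistics that are implementable in interim rationalizable strategies.

I give necessary and sufficient conditions for any finite number of answers, without continuity, neutrality, or anonymity, among mechanisms in which best replies to rationalizable play exist. The conditions separate two answers from three. With two, the largest majority that a neutral and anonymous implementable statistic can overturn, when its members expect to be in the majority, tends to a share of $(2+\sqrt7)/6\approx 77.4\%$. With three or more, one sequence of such statistics finds the truth with probability tending to one in every Bayesian "know-or-guess" population, however biased its guesses.

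## 1 Introduction

Physicians are asked which diagnosis fits an ambiguous case, historians who wrote a disputed letter, and engineers why a prototype failed. The correct answer may never be announced, and counting heads is unreliable when respondents share a bias. Asking each respondent to predict the others' answers can expose the bias (Prelec, 2004; Prelec et al., 2017). But a respondent who wants her answer to win will choose her prediction with that end in view.

Riley (n.d.) posed this as an implementation problem without payments. His Theorem 1 concerns two answers and statistics that are continuous, neutral, and anonymous. It states that an implementable statistic is a base score plus a signed sum of prediction scores, weighted by a density, with a lower bound on the increments of the base score. The form is stated to be sufficient when the bound is strict or agents break ties in favor of honesty. He lists more than two states as a possible extension.

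In this paper, I characterize implementability for any finite number of answers, with no assumption of continuity or symmetry and no preference for honesty. As in Riley's argument, payoffs are linear, conjectures may be correlated, and best replies to rationalizable play must exist. Theorem 1 shows that an implementable statistic is a sum of prediction scores and an *impartial* term, in which the support for an answer ignores the predictions of its own supporters. The theorem also identifies which ties destroy implementation, and shows that indirect mechanisms add nothing. Theorem 2 makes the conditions explicit for two answers. It corrects the earlier representation, which omits some continuous implementable statistics.

I then ask when a false majority can be overturned. With two answers, the impartial term cannot use predictions at all. This yields an exact limit, for each group size, on the majorities that a neutral and anonymous statistic can reverse when the members of the majority expect to be in it (Theorem 3). With three or more answers, the supporters of one answer can judge between the others. In populations where each agent either knows the truth or makes a biased guess, and predicts by Bayes' rule, the limit then disappears (Theorem 4 and Corollary 1).

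### 1.1 Related Literature

**Peer Prediction and Crowd Wisdom.** The closest work is Riley (n.d.), from which I take the model, the signed sum of scores, and the idea of eliminating false opinions before false predictions. An essay in Riley (2016) also treats decisions in biased crowds. I have not been able to check its statements in detail, so my comparisons are with the former paper.

Miller et al. (2005) and Prelec (2004) obtain honesty through payments. Prelec et al. (2017) and Chen et al. (2021) recover the state from predictions about others when agents have no stake in the conclusion. Schoenebeck and Tao (2021) dispense with payments, but the informative voters in their model want the decision to match the state and share a prior. Theorem 4 combines the "surprisingly popular" criterion of Prelec et al. with a form of approval voting (Brams and Fishburn, 1978).

**Scoring Rules.** The form of proper scores for a mean is due to Savage (1971); see also Schervish (1989), Abernethy and Frongillo (2012), and Frongillo and Kash (2012). Lemma 2 is a version of this fact, proved by the familiar payoff-equivalence argument (Myerson, 1981), and I claim no novelty for it. The separation argument behind condition 2 below is in the spirit of Pearce (1984).

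**Implementation and Impartiality.** The solution concept is interim correlated rationalizability (Dekel et al., 2007) under belief restrictions (Battigalli and Siniscalchi, 2003). Ollár and Penta (2017) use moment restrictions to design transfers. My conditions on ties are relatives of the strict incentive and monotonicity conditions of Bergemann and Morris (2011) and Kunimoto et al. (2024). Removing ties by a small perturbation follows Abreu and Matsushima (1992). The notion of impartiality comes from de Clippel et al. (2008), who apply it to individuals dividing a dollar.

## 2 Design Setting

There are $K\ge2$ answers, one of which is the true state, and $n\ge2$ agents. Put $N=n-1$. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_k$, and let $\Delta^\circ$ consist of its points with positive coordinates. Agent $i$ has a type
$$t_i=(x_i,p_i)\in T=\{1,\dots,K\}\times\Delta^\circ,$$
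consisting of an *opinion* and a *prediction*. For a list $y\in T^N$ of types or reports of the other agents, $\bar x(y)\in\Delta$ is the vector of their opinion shares. Write $\bar x_{-i}=\bar x(t_{-i})$, and let $n_k$ count the agents with opinion $k$.

A *test statistic* is any function $S$ from $T^n$ to $V=\{v\in\mathbb R^K:\sum_kv_k=0\}$. An agent with opinion $k$ maximizes the expectation of $S_k$. For $K=2$ this is Riley's model. When agent $i$ is understood, $S(t,y)$ is the outcome when she reports $t$ and the others report $y$. All beliefs and conjectures have finite support, so no measurability is needed.

**Definition 1 (Symmetry).** $S$ is *anonymous* if it is invariant under permutations of the agents. It is *neutral* if permuting the answers in all opinions and predictions permutes its coordinates in the same way.

**Definition 2 (Incentive Compatibility).** $S$ is *incentive compatible* if
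$$\mathrm E_\pi S_k((k,p),y)\ge \mathrm E_\pi S_k(t,y)$$
for every agent, type $(k,p)$, report $t$, and belief $\pi$ with $\mathrm E_\pi\bar x(y)=p$.

A mechanism consists of message sets $M_i$ and an outcome function $g:\prod_iM_i\to V$. The *direct mechanism* has $M_i=T$ and $g=S$. A *conjecture* of type $(k,p)$ is a joint distribution over the others' types $y$ and messages with $\mathrm E\,\bar x(y)=p$. It is *consistent* with a family of sets $C_j(t)\subseteq M_j$ if each $j$ sends a message in $C_j(y_j)$ with probability one.

**Definition 3 (Interim Rationalizability).** $C$ is a *best-reply family* if each message in each $C_i(t)$ is a best reply for $t$ to some conjecture consistent with $C$. The union $\mathcal B$ of all best-reply families is itself one. The messages in $\mathcal B_i(t)$ are *rationalizable* for type $t$ of agent $i$.

**Definition 4 (Implementation).** A mechanism *implements* $S$ if

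- (i) every $\mathcal B_i(t)$ is nonempty, and every conjecture consistent with $\mathcal B$ has a best reply;
- (ii) $g(m)=S(t_1,\dots,t_n)$ whenever $m_i\in\mathcal B_i(t_i)$ for all $i$.

Requirement (i) is implicit in Riley's necessity argument. A best reply to a conjecture consistent with $\mathcal B$ is rationalizable, because $\mathcal B$ is maximal.

## 3 Implementable Test Statistics

The representation has two ingredients. A *proper score* is a map $s:\Delta^\circ\to\mathbb R^K$ with $\langle s(p),p\rangle\ge\langle s(p'),p\rangle$ for all $p,p'$. A statistic $I$ is *impartial* if, for each $k$, $I_k$ does not depend on the predictions of agents with opinion $k$. Let $v_k\in V$ have $k$th coordinate $1$ and all other coordinates $-1/(K-1)$. Consider statistics
$$S(x,p)=I(x,p)+\sum_{i=1}^n\big\langle s_i^{x_i}(p_i),\bar x_{-i}\big\rangle\,v_{x_i},\tag{1}$$
where $I$ is impartial and each $s_i^k$ is proper. An agent's score is credited to her answer and charged equally to the others. Given (1), her payoff from reporting her true opinion splits as
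$$S_k((k,p),y)=h_i^k(y)+\langle s_i^k(p),\bar x(y)\rangle\tag{2}$$
for some function $h_i^k$. Put $G_i^k(p)=\langle s_i^k(p),p\rangle$.

Implementation also depends on ties. Two reports of agent $i$ are *equivalent* if they give the same vector $S$ against every $y$. A *$k$-report* is one equivalent to $(k,p)$ for some $p$. For a distribution $\rho$ over the others' reports, let
$$W_i^k(\rho)=\sup_{p\in\Delta^\circ}\mathrm E_\rho S_k((k,p),y).$$

**Definition 5 (Self-Sustaining Lies).** Let $\Lambda$ be a set of triples $(i,k,t)$ in which $t$ is not a $k$-report of agent $i$. It is *self-sustaining* if each $(i,k,t)\in\Lambda$ has a distribution $\rho$ such that

- $\mathrm E_\rho S_k(t,y)=W_i^k(\rho)$, and
- for every opinion $l$, some $j\ne i$ makes, with positive probability, a report $y_j$ that is an $l$-report or has $(j,l,y_j)\in\Lambda$.

The first requirement says that the lie ties with honesty. The second says that the conjecture can be reconciled with a prediction under which every opinion is possible.

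**Theorem 1.** *For any $n,K\ge2$ and any test statistic $S$, the following are equivalent:*

- *(a) some mechanism implements $S$;*
- *(b) the direct mechanism implements $S$;*
- *(c) the following four conditions hold.*

1. *$S$ has the form (1).*
2. *For every $i$, $k$, and report $t$ with an opinion other than $k$, there is $z\in\mathbb R^K$ such that*
$$\langle z,p\rangle\le G_i^k(p)\quad\text{for all }p\in\Delta^\circ,\qquad S_k(t,y)\le h_i^k(y)+\langle z,\bar x(y)\rangle\quad\text{for all }y.$$
3. *If $\langle s_i^k(p'),p\rangle=G_i^k(p)$, then $(k,p')$ and $(k,p)$ are equivalent for agent $i$.*
4. *No nonempty set of lies is self-sustaining.*

*Moreover, conditions 1 and 2 hold if and only if $S$ is incentive compatible, and if and only if $S$ is a uniform limit of implementable statistics.*

Conditions 1 and 2 make no reference to beliefs. They describe everything a designer can achieve up to an arbitrarily small error. Conditions 3 and 4 decide whether the error can be zero.

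## 4 Binary Questions

Let $K=2$, with opinions $a,b$ and states $A,B$. Write $S$ for $S_a$, and identify predictions and shares with their $a$-coordinates. Let $r_i$ and $u_i$ be the predicted and actual shares of the others who *agree* with agent $i$. Thus $(r_i,u_i)$ is $(p_i,\bar x_{-i})$ if $x_i=a$, and $(1-p_i,1-\bar x_{-i})$ if $x_i=b$.

A *weight* is a bounded nondecreasing function $\alpha$ on $(0,1)$ with $\alpha(0+)=0$. Set $\alpha(1)=\alpha(1-)$ and
$$G(u)=\int_0^u\alpha(\tau)\,d\tau,\qquad R(r,u)=G(r)+\alpha(r)(u-r).$$
If $\alpha$ is absolutely continuous with density $\xi$, then $R(r,u)=\int_0^r(u-\tau)\xi(\tau)\,d\tau$, which is Riley's prediction score.

For a function $\kappa$ of the opinions alone, define
$$D_i(p)=\min\big\{\mathrm E[\kappa(a,x_{-i})-\kappa(b,x_{-i})]:\ \mathrm E\,\bar x_{-i}=p\big\},$$
where the minimum is over distributions of $x_{-i}$. This function is convex and piecewise linear on $[0,1]$.

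**Theorem 2.** *Let $K=2$.*

*(A) $S$ is incentive compatible if and only if there are $\kappa$ and weights $\alpha_i^a,\alpha_i^b$ such that*
$$S(x,p)=\kappa(x)+\sum_{i:x_i=a}R_i^a(r_i,u_i)-\sum_{i:x_i=b}R_i^b(r_i,u_i)\tag{3}$$
*and, for all $i$ and $p\in[0,1]$,*
$$\begin{aligned}D_i(p)+G_i^a(p)+\min\{0,R_i^b(1,1-p)\}&\ge0,\\ D_i(p)+G_i^b(1-p)+\min\{0,R_i^a(1,p)\}&\ge0.\end{aligned}\tag{4}$$

*(B) Such an $S$ is neutral and anonymous if and only if all weights equal one weight $\alpha$ and $\kappa=\kappa(n_a)$, with $\kappa(m)=-\kappa(n-m)$. In that case, write $D=D_i$. If $S$ is not identically zero, it is implementable if and only if the level sets of $\alpha$ are closed in $(0,1)$ and either $\alpha>0$ on $(0,1)$ or*
$$D(p)+G(p)+R(r,1-p)>0\qquad\text{for all }p\in[0,1),\ r\in(0,1).\tag{5}$$

So the additive form needs neither symmetry nor continuity. The weight, however, need not have a density.

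For example, take $\alpha$ to be the Cantor function and $\kappa(m)=m-n/2$. Then $D=1$ and $R(1,\cdot)\ge-1$, so $S$ is continuous, neutral, anonymous, and implementable. The statistic determines $\alpha$, since $\alpha(r)-\alpha(r')$ is the slope of $R(r,\cdot)-R(r',\cdot)$. No density $\xi$ therefore represents it, and Riley's Theorem 1 must be enlarged to allow singular weights.

Discontinuous statistics can be implementable too. An example is $\alpha(r)=r+\mathbb 1(r>1/2)$ with $\kappa(m)=2m-n$.

## 5 Overturning False Majorities

Large prediction scores tempt an agent to join the other side and predict badly on purpose. The base score must rise quickly enough to deter her, and it then protects large majorities. The next result measures this effect exactly.

**Theorem 3.** *Let $K=2$ and $n/2<m\le n$. Consider profiles at which $m$ agents hold opinion $a$ and each of them predicts $p_i\ge1/2$. Some neutral, anonymous, incentive-compatible statistic is negative at some such profile if and only if*
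$$3m^2-(2n+1)m<\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor.\tag{6}$$
*When (6) holds, the statistic can be chosen continuous and implementable.*

Among 25 agents, such a majority can be overturned at size 19 but not at size 20. As $n$ grows, the critical share tends to the positive root of $3\theta^2-2\theta-\tfrac14$, namely
$$\theta^*=\frac{2+\sqrt7}{6}\approx0.774.$$

With $K\ge3$, an impartial term can use predictions. Let each agent give one point to her own answer. Let her divide a second point among the other answers, favoring those that are more popular than she predicted:
$$c_{j,x_j}=1,\qquad c_{jk}=\frac{\exp(n_k-np_{jk})}{\sum_{l\ne x_j}\exp(n_l-np_{jl})}\quad(k\ne x_j),\qquad P_k=\sum_jc_{jk}-\frac{2n}{K}.$$
To make incentives strict, add a small multiple of
$$Q=\sum_i\big(n+\sigma(p_i,\bar x_{-i})\big)v_{x_i},\qquad \sigma(p,w)=\tfrac12\big(1+2\langle p,w\rangle-|p|^2\big)\in[0,1].$$

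**Theorem 4.** *Let $K\ge3$ and $S^n=P+Q/(4n(n+1))$. This statistic is continuous, neutral, anonymous, and implementable, and the truth is the only rationalizable report in its direct mechanism.*

*Let $\omega$ be an answer, and let $\delta>0$ satisfy $2Kne^{-\delta n}<1$. Suppose that at least two answers other than $\omega$ have supporters, and that every agent $j$ with $x_j\neq\omega$ satisfies*
$$\frac{n_\omega}{n}-p_{j\omega}\ \ge\ \frac{n_l}{n}-p_{jl}+\delta\qquad\text{for all }l\notin\{\omega,x_j\}.\tag{7}$$
*Then $S^n_\omega>S^n_l$ for every $l\ne\omega$.*

The two theorems can be compared on one family of populations. A *know-or-guess population* has a full-support prior over states, a number $\lambda\in(0,1)$, and a guessing distribution $\beta\in\Delta^\circ$. In state $\omega$, opinions are independent draws from $\lambda e_\omega+(1-\lambda)\beta$. Each prediction is the posterior expectation of the others' shares given the agent's own opinion. For $K=2$, this family covers all likelihoods $0<q_B<q_A<1$, where $q_\omega=\Pr(x_i=a\mid\omega)$.

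**Corollary 1.** *In know-or-guess populations, as $n\to\infty$:*

1. *If $K=2$ and $q_B>\theta^*$, every sequence of neutral, anonymous, implementable statistics favors $B$ in state $B$ with probability tending to zero.*
2. *If $K=2$ and $1/2<q_B<\theta^*$, then for some $q_A$ and some prior, a sequence of such statistics favors the true state with probability tending to one in both states.*
3. *If $K\ge3$, then $S^n$ ranks the true state strictly first with probability tending to one, for every prior, $\lambda$, and $\beta$.*

## 6 Conclusion

When agents care only about the support for their own answer, their predictions can affect that support only through proper scores. With two answers this fixes the entire role of predictions. With more answers, a prediction can also move support between answers that its author does not care about.

Two limitations remain. Theorem 4 relies on this indifference, and I make no claim about agents who rank the rival answers. Condition 4 is a fixed-point condition in general, and I have reduced it to inequalities only for neutral and anonymous binary statistics.

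## Appendix

Agent and opinion indices are dropped when fixed. In the direct mechanism of an incentive-compatible statistic, the sets $\{t\}$ form a best-reply family, so the truth is rationalizable.

**Lemma 1.** *Let $S$ be incentive compatible, and fix $i$ and $k$. Suppose $f:T^N\to\mathbb R$ satisfies $\mathrm E_\pi f\le\mathrm E_\pi S_k((k,p),y)$ whenever $\mathrm E_\pi\bar x=p\in\Delta^\circ$. Then $\mathrm E_\rho f\le W_i^k(\rho)$ for every $\rho$. In particular, this holds for $f=S_k(t,\cdot)$ and any report $t$.*

*Proof.* Fix $\rho_0$ with mean shares in $\Delta^\circ$. Incentive compatibility makes $W(\rho_0)$ finite. For $0<\epsilon<1$, the belief $(1-\epsilon)\rho+\epsilon\rho_0$ has mean shares in $\Delta^\circ$, so
$$(1-\epsilon)\mathrm E_\rho f+\epsilon\,\mathrm E_{\rho_0}f\le(1-\epsilon)W(\rho)+\epsilon W(\rho_0).$$
Let $\epsilon\to0$. ∎

**Lemma 2.** *If $S$ is incentive compatible, then for each $i$ and $k$, equation (2) holds for some $h_i^k$ and some proper $s_i^k$.*

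*Proof.* Write $U(p,y)=S_k((k,p),y)$. For each $l$, fix a profile $y^l$ at which all others have opinion $l$, and put $s(p)=(U(p,y^l))_l$. The belief $\pi_p=\sum_lp_l\delta_{y^l}$ has mean shares $p$, so $s$ is proper.

Fix $y$ and let $\varphi(p)=U(p,y)-\langle s(p),\bar x(y)\rangle$. It remains to show that $\varphi$ is constant. Take $p^0,p^1\in\Delta^\circ$, and let $\epsilon>0$ be smaller than all their coordinates. For $p$ on the segment between them,
$$\pi_p+\epsilon\Big(\delta_y-\sum_l\bar x_l(y)\,\delta_{y^l}\Big)$$
is a belief with mean shares $p$. Under it, the report $(k,p')$ earns $\langle s(p'),p\rangle+\epsilon\varphi(p')$. Incentive compatibility and then properness give
$$\epsilon\big(\varphi(p')-\varphi(p)\big)\le\langle s(p)-s(p'),p\rangle\le\langle s(p')-s(p),p'-p\rangle.$$
Divide the segment into $L$ equal steps and sum:
$$\epsilon\big(\varphi(p^1)-\varphi(p^0)\big)\le\frac1L\langle s(p^1)-s(p^0),p^1-p^0\rangle.$$
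Letting $L\to\infty$ gives $\varphi(p^1)\le\varphi(p^0)$. Exchanging the endpoints gives equality. ∎

**Lemma 3.** *If $S$ is incentive compatible and $\epsilon>0$, the direct mechanism implements $S+\epsilon Q$, and the truth is its only rationalizable report.*

*Proof.* Consider an agent with opinion $k$. Her own term in $Q_k$ is at least $n$ if she reports opinion $k$, and negative otherwise. Her report changes each of the other $n-1$ terms by at most one. So every report with opinion $k$ exceeds every other report by at least one in $Q_k$, against every $y$. Also, $\mathrm E\,\sigma(p',\bar x)=\tfrac12(1+|p|^2-|p'-p|^2)$ when $\mathrm E\,\bar x=p$. Hence, for beliefs with $\mathrm E\,\bar x=p$, the truth is the unique best reply in $S+\epsilon Q$.

Now take any distribution $\rho$ of reports and any $t$ with a false opinion. By Lemma 1, some $p'$ has $\mathrm E_\rho S_k((k,p'),y)>\mathrm E_\rho S_k(t,y)-\epsilon$. Then $(k,p')$ is strictly better than $t$ in $S+\epsilon Q$. False opinions are thus never rationalizable. Under any conjecture of type $(k,p)$ consistent with $\mathcal B$, the reported shares therefore have mean $p$, and the truth is the unique best reply. ∎

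### Proof of Theorem 1

**Conditions 1 and 2 are equivalent to incentive compatibility.** Suppose $S$ is incentive compatible. Take the scores from Lemma 2 and define $I$ by (1). If $x_i=k$, changing $p_i$ changes $S_k$ by exactly the change in $i$'s score, and leaves all other scores fixed. So $I$ is impartial.

For condition 2, fix $i,k,t$. The function $G$ is convex, being a supremum of linear functions. By incentive compatibility, the convex sets
$$\operatorname{conv}\big\{\big(\bar x(y),\,S_k(t,y)-h(y)\big):y\in T^N\big\}\quad\text{and}\quad\{(p,\eta):p\in\Delta^\circ,\ \eta>G(p)\}$$
are disjoint. Separate them within $\operatorname{aff}(\Delta)\times\mathbb R$. This gives $(z,\gamma)\ne0$ such that $\langle z,p\rangle-\gamma\eta$ is nonnegative on the first set and nonpositive on the second.

The second set is unbounded above, so $\gamma\ge0$. The first projects onto $\Delta$, so $\gamma=0$ would make $\langle z,p\rangle$ vanish on $\Delta^\circ$ and force $z=0$. Scaling to $\gamma=1$ gives condition 2.

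Conversely, assume conditions 1 and 2, and let $\mathrm E_\pi\bar x=p$. The truth earns $\mathrm E_\pi h+G(p)$. Another prediction earns no more, by properness. A false opinion earns at most $\mathrm E_\pi h+\langle z,p\rangle\le \mathrm E_\pi h+G(p)$.

**(a) implies incentive compatibility and (b).** Let $(M,g)$ implement $S$, and select $m_j(t)\in\mathcal B_j(t)$ for all $j$ and $t$. Fix a type $(k,p)$ of agent $i$ and a belief $\pi$ with mean shares $p$. Consider the conjecture that $y\sim\pi$ and the others send $m_{-i}(y)$. It has a best reply, which is rationalizable and so yields $S((k,p),y)$. Hence
$$\mathrm E_\pi g_k(m,m_{-i}(y))\le\mathrm E_\pi S_k((k,p),y)\qquad\text{for all }m\in M_i.$$
Taking $m=m_i(t)$ proves incentive compatibility. Lemma 1 then gives
$$\mathrm E_\rho\, g_k(m,m_{-i}(y))\le W_i^k(\rho)\qquad\text{for all }m\text{ and }\rho.\tag{8}$$

Let $\mathcal B^d$ be the rationalizable family of the direct mechanism. Suppose $t'\in\mathcal B_i^d(k,p)$ is a best reply to a conjecture consistent with $\mathcal B^d$, under which reports have distribution $\rho$. Then $\mathrm E_\rho S_k(t',y)\ge W_i^k(\rho)$. Translate each report $y_j$ into the message $m_j(y_j)$. By (8), $m_i(t')$ is a best reply to the translated conjecture.

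The sets $m_i(\mathcal B_i^d(t))$ therefore form a best-reply family in $(M,g)$, and lie in $\mathcal B_i(t)$. If $t_i'\in\mathcal B_i^d(t_i)$ for all $i$, it follows that
$$S(t_1',\dots,t_n')=g(m_1(t_1'),\dots,m_n(t_n'))=S(t_1,\dots,t_n).$$
This is requirement (ii). Since every report is rationalizable for the type it names, (ii) also shows that each report earns the same against rationalizable play as against truthful play. The truth is then a best reply, which gives (i). That (b) implies (a) is immediate.

From here on, $\mathcal B$ refers to the direct mechanism.

**Necessity: (b) implies (c).** Conditions 1 and 2 follow from incentive compatibility. By (ii), with the others truthful, every report in $\mathcal B_i(t)$ is equivalent to $t$. If $\langle s_i^k(p'),p\rangle=G_i^k(p)$, then $(k,p')$ is a best reply of type $(k,p)$ to truthful play, so it is rationalizable. This proves condition 3.

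Suppose $\Lambda\neq\emptyset$ is self-sustaining. For each $\ell=(i,k,t)\in\Lambda$, take its distribution $\rho$. For each opinion $l$, choose an agent $j_l$ and a profile $y^l$ in the support of $\rho$ as in Definition 5.

Form a joint distribution of reports and true opinions as follows. Reports have distribution $\rho$. For each $l$, set aside a small positive part of the probability of $y^l$, disjoint from the parts set aside for other opinions. On that part, give $j_l$ the true opinion $l$. All other true opinions equal the reported ones. The expected true shares form a point $p^\ell\in\Delta^\circ$. Define
$$C_i(k,p)=\{\text{reports equivalent to }(k,p)\}\cup\{t:\ \ell=(i,k,t)\in\Lambda,\ p^\ell=p\}.$$

On the part set aside for $l$, the report of $j_l$ belongs to $C_{j_l}(l,p')$ for some $p'$. Assign her that prediction, and in all other cases let types equal reports. This produces a conjecture of type $(k,p^\ell)$ consistent with $C$. The report $t$ earns $W_i^k(\rho)$ against it, and is a best reply by Lemma 1.

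Reports equivalent to the truth are best replies to truthful play. So $C$ is a best-reply family, and $t\in\mathcal B_i(k,p^\ell)$. But then $t$ is equivalent to $(k,p^\ell)$, a contradiction.

**Sufficiency: (c) implies (b).** By conditions 1 and 2, $S$ is incentive compatible. Let $\Lambda$ contain the triples $(i,k,t)$ such that $t$ is not a $k$-report but is rationalizable for some type $(k,p)$ of agent $i$.

Such a $t$ is a best reply to a conjecture consistent with $\mathcal B$. If $\rho$ is the distribution of reports under that conjecture, Lemma 1 gives $\mathrm E_\rho S_k(t,y)=W_i^k(\rho)$. Since $p\in\Delta^\circ$, each opinion $l$ is held with positive probability by some $j$. Her report is rationalizable, so it is an $l$-report or gives a triple in $\Lambda$. Thus $\Lambda$ is self-sustaining, and it is empty by condition 4.

Now take any conjecture of type $(k,p)$ consistent with $\mathcal B$. Replace the others' reports, one at a time, by equivalent reports carrying their true opinions. No outcome changes, and the reported shares now have mean $p$. The truth is therefore a best reply, which gives (i).

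Any rationalizable best reply to this conjecture is equivalent to some $(k,p')$. By (2), it satisfies $\langle s_i^k(p'),p\rangle=G_i^k(p)$. By condition 3, it is equivalent to the truth. Replacing reports by the truth one agent at a time gives (ii).

**Approximation.** Implementable statistics are incentive compatible, and the inequalities of Definition 2 survive limits. The converse follows from Lemma 3, since $Q$ is bounded. ∎

### Proof of Theorem 2

For $r\le r'$, the definition of $R$ gives
$$\begin{aligned}R(r',u)-R(r,u)&=\int_r^{r'}(\alpha(\tau)-\alpha(r))\,d\tau+(\alpha(r')-\alpha(r))(u-r')\\&=\int_r^{r'}(\alpha(\tau)-\alpha(r'))\,d\tau+(\alpha(r')-\alpha(r))(u-r).\end{aligned}$$
So $R(\cdot,u)$ is nondecreasing up to $u$ and nonincreasing after it. For any weight and $u\in[0,1]$, it follows that
$$\sup_{0<r<1}R(r,u)=G(u),\qquad\inf_{0<r<1}R(r,u)=\min\{0,R(1,u)\}.\tag{9}$$

**Part (A).** Let $S$ be incentive compatible, and use (1). The function $I_a$ ignores the predictions of $a$-agents, and $I_b=-I_a$ ignores those of $b$-agents. So $I_a=\kappa(x)$.

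A proper score assigns to each $r$ an affine function of $u$ that supports a convex function $G$ at $r$. It therefore equals $G(r)+\alpha(r)(u-r)$, where $\alpha$ is nondecreasing and $G$ is an indefinite integral of $\alpha$. This gives (3), except that the functions $\alpha$ are not yet bounded or normalized.

For any statistic of this form, with $w=\bar x(y)$,
$$\begin{aligned}S((a,r),y)-S((b,1-r'),y)={}&\kappa(a,x_{-i})-\kappa(b,x_{-i})+R_i^a(r,w)+R_i^b(r',1-w)\\&+\frac1N\sum_{j\ne i}\alpha_j^{x_j}(r_j).\end{aligned}\tag{10}$$
The last term arises because $i$'s switch to $a$ raises $u_j$ by $1/N$ for each $a$-agent and lowers it by $1/N$ for each $b$-agent.

Honesty about opinion $a$ requires (10) to have nonnegative expectation whenever $\mathrm Ew=r$. Honesty about opinion $b$ requires the same whenever $\mathrm Ew=1-r'$.

Fix a distribution of opinions with full support and let one $r_j$ tend to zero. This shows that each $\alpha_j^l$ is bounded below. Subtracting an affine function of $u_j$ from each score, and absorbing it into $\kappa$, we may assume $\alpha(0+)=G(0+)=0$.

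For $u<u'<r'$, convexity gives $R(r',u)\le G(u')-\alpha(r')(u'-u)$. If $\alpha_i^b$ were unbounded above, the expectation of (10) would tend to $-\infty$ as $r'\to1$, contradicting honesty about $a$. The same argument applies to $\alpha_i^a$. So all the functions $\alpha$ are weights.

It remains to identify incentive compatibility for statistics (3) built from weights. False predictions with the true opinion never help, by (9). For type $(a,p)$, take the infimum of the expectation of (10) over beliefs and over $r'$. The last term has infimum zero, whatever the opinions. By (9), the result is the left side of the first inequality in (4). Type $(b,p)$ gives the second. Both extend from $(0,1)$ to $[0,1]$ by continuity.

**Part (B).** The difference $\alpha_i^k(r)-\alpha_i^k(r')$ is the slope in $u_i$ of the change in $S_k$ when $i$ moves from $r'$ to $r$. Anonymity and neutrality therefore make all weights equal. The signed sum in (3) is then neutral and anonymous, so $\kappa$ is too. The converse is immediate. In this case $D(p)=D(1-p)$.

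*Condition 3.* For $r\ne r'$, we have $R(r',r)=G(r)$ exactly when $\alpha=\alpha(r')$ on the open interval between $r$ and $r'$. In that event,
$$R(r,u)-R(r',u)=(\alpha(r)-\alpha(r'))(u-r),$$
so the two reports are equivalent exactly when $\alpha(r)=\alpha(r')$. Condition 3 thus says that every level set contains those of its endpoints that lie in $(0,1)$.

*Condition 4.* Suppose two reports with different opinions are equivalent, so that (10) vanishes for all $y$. Varying $r_j$ gives $\alpha=0$. Then $\kappa$ is constant, and $S=0$. As $S\neq0$, the $k$-reports are just the reports with opinion $k$.

By neutrality, it suffices to examine lies $(b,1-r)$ by $a$-agents. If the reported share under $\rho$ has mean $p\in[0,1]$, the lie falls short of $W_i^a(\rho)$ by
$$\Big(\mathrm E_\rho[\kappa(a,x_{-i})-\kappa(b,x_{-i})]+G(p)+R(r,1-p)\Big)+\frac1N\mathrm E_\rho\sum_{j\ne i}\alpha(r_j).\tag{11}$$
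The first part is at least $D(p)+G(p)+R(r,1-p)$, which is nonnegative by (4) and (9). If $\alpha>0$ everywhere, the second part is positive. There are then no ties, and condition 4 holds. So assume $\alpha(r_0)=0$ for some $r_0\in(0,1)$.

Suppose (5) fails at $(p,r)$ with $p>0$. Let the others' opinions follow a distribution attaining $D(p)$, with all $r_j=r_0$. Then (11) vanishes and both opinions are reported with positive probability. This single lie is self-sustaining.

Suppose (5) fails at $(0,r)$. We have $D(0)\ge0$ by (4), and $R(r,1)\ge\alpha(r)(1-r)$. Hence $D(0)=\alpha(r)=0$, and (11) vanishes when all others report $(b,1-r)$. The set $\{(i,a,(b,1-r)):1\le i\le n\}$ is self-sustaining.

Finally, suppose (5) holds. A tie then requires $p=1$, so the others all report opinion $a$, and it requires $\alpha(r_j)=0$ for all of them. It also requires $D(1)+G(1)+R(r,0)=0$. Now $D(1)=D(0)>0$, by (5) at $(0,r_0)$. So $R(r,0)<0$, which forces $\alpha(r)>0$.

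By neutrality, every lie in a self-sustaining set thus has positive weight. The reports that support a tie for an $a$-agent have zero weight and opinion $a$. None of them is a $b$-report or a lie in the set, so the second requirement of Definition 5 fails for $l=b$. The case of a $b$-agent is symmetric, and condition 4 holds. Theorem 1 completes the proof. ∎

### Proof of Theorem 3

Use the representation in Theorem 2(B). For $0\le j\le N$, put
$$d_j=\kappa(j+1)-\kappa(j),\qquad w_j=\max\{j,N-j\}/N.$$
Then $d_j=d_{N-j}$ and $\kappa(m)=\frac12\sum_{j=n-m}^{m-1}d_j$. All sums over $j$ below have this range, which contains $2m-n$ terms. Terms with a factor $n-m$ are zero when $m=n$.

**Necessity.** Suppose (6) fails. An agent in the majority has $u_i=u:=(m-1)/N\ge1/2$ and $r_i\ge1/2$. Her score is therefore at least $\min\{R(1/2,u),R(1,u)\}$. An agent in the minority has $u_i=u':=(n-m-1)/N\le1/2$, and her score is at most $G(u')$. It suffices to show that
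$$\kappa(m)+mR(r,u)-(n-m)G(u')\ge0\qquad\text{for }r\in\{1/2,1\}.\tag{12}$$

For $r=1/2$, inequality (4) gives $d_j\ge D(1-w_j)\ge-G(1/2)$. Also $R(1/2,u)\ge G(1/2)\ge G(u')$. The left side of (12) is thus at least $\frac12(2m-n)G(1/2)\ge0$.

For $r=1$, let $\mu$ be the finite measure on $(0,1)$ with $\mu((0,\tau])=\alpha(\tau+)$. Then
$$G(w)=\int(w-\tau)_+\,d\mu(\tau),\qquad R(1,w)=\int(w-\tau)\,d\mu(\tau).$$
By (4),
$$d_j\ge D(w_j)\ge-G(w_j)-R(1,1-w_j)=\int\big(\min\{w_j,\tau\}+\tau-1\big)\,d\mu(\tau).$$
The left side of (12) is therefore at least $\int F\,d\mu$, where
$$F(\tau)=\frac12\sum_j\big(\min\{w_j,\tau\}+\tau-1\big)+m(u-\tau)-(n-m)(u'-\tau)_+.$$

This function is concave on $[0,1]$. Using $mu-(n-m)u'=2m-n$ and $N\sum_jw_j=m(m-1)-\lfloor N^2/4\rfloor$, its endpoint values are
$$F(0)=\frac{2m-n}{2},\qquad F(1)=\frac{3m^2-(2n+1)m-\lfloor N^2/4\rfloor}{2N}.$$
Both are nonnegative when (6) fails. Hence $F\ge0$, and (12) follows.

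**Sufficiency.** Take $\alpha(r)=r^\nu$ with $\nu\ge1$. Let $\kappa$ be the function with increments $d_j=w_j$ and $\kappa(m)=-\kappa(n-m)$, which exists because $w_j=w_{N-j}$.

Jensen's inequality gives $D(p)\ge\max\{p,1-p\}$, while $R(1,1-p)=\frac1{\nu+1}-p$. So (4) holds. The weight is positive, continuous, and strictly increasing, so the statistic is continuous and implementable by Theorem 2.

Let all agents predict $p$, and let $p\to1$. The minority's scores tend to zero, and
$$S\to\frac12\sum_jw_j+m\Big(u-1+\frac1{\nu+1}\Big)=F(1)+\frac{m}{\nu+1}.$$
Under (6), this is negative for large $\nu$. ∎

### Proof of Theorem 4

Each agent distributes two points, so $P$ takes values in $V$. Both $P$ and $Q$ are continuous, neutral, and anonymous.

An agent who reports opinion $k$ has no effect on $P_k$ through her prediction. Suppose she switches to opinion $k$ from some $l\ne k$. Her own contribution to $P_k$ rises to one, and the other supporters of $k$ still contribute one. Each remaining $c_{jk}$ weakly rises, because $n_k$ increases and no other count does. Thus $P$ is incentive compatible, and Lemma 3 gives the first assertion.

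Put $\eta=Ke^{-\delta n}$. If $x_j\ne\omega$, then (7) gives $c_{jl}\le e^{-\delta n}$ for all $l\notin\{\omega,x_j\}$. Hence $c_{j\omega}\ge1-(K-2)e^{-\delta n}$. For fixed $l\ne\omega$, it follows that
$$c_{j\omega}-c_{jl}\ \ge\ \begin{cases}0&\text{if }x_j=\omega,\\-\eta&\text{if }x_j=l,\\1-\eta&\text{otherwise.}\end{cases}$$
At least one agent falls in the last case, so $P_\omega-P_l\ge1-n\eta>1/2$. Every coordinate of $Q$ has absolute value at most $n(n+1)$, so the perturbation changes this difference by at most $1/2$. ∎

### Proof of Corollary 1

*Part 1.* Every prediction lies in $[q_B,q_A]$ and so exceeds $1/2$. In state $B$, $n_a/n\to q_B>\theta^*$ in probability. With probability tending to one, (6) fails for $m=n_a$, and Theorem 3 gives $S\ge0$.

*Part 2.* Use the statistics from the sufficiency proof of Theorem 3. Let $p_a$ and $p_b$ be the predictions attached to the two opinions. In a state with likelihood $q>1/2$, $S/n$ converges in probability to
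$$L(q)=\tfrac12\big(q^2-\tfrac14\big)+qR(p_a,q)-(1-q)R(1-p_b,1-q).$$
Taking $q_A$ close to one, and then the prior probability of $A$ close to one, brings $p_a$ and $p_b$ arbitrarily close to one. In this limit,
$$L(q_B)\to\tfrac12\big(3q_B^2-2q_B-\tfrac14\big)+\frac{q_B}{\nu+1},\qquad L(q_A)\to\frac38+\frac1{\nu+1}.$$
The second limit is positive. The first is negative if $\nu$ was chosen large enough, because $1/2<q_B<\theta^*$.

*Part 3.* Let $\psi^k\in\Delta^\circ$ be the posterior over states given opinion $k$. The corresponding prediction is $\lambda\psi^k+(1-\lambda)\beta$. In state $\omega$, the vector of opinion shares minus this prediction converges in probability to $\lambda(e_\omega-\psi^k)$. Its $\omega$th coordinate exceeds every other coordinate by at least $\lambda(1-\psi^k_\omega)>0$.

Set $\delta=\frac12\lambda\min_k(1-\psi^k_\omega)$. With probability tending to one, (7) holds and every answer has a supporter. For large $n$ we also have $2Kne^{-\delta n}<1$, so Theorem 4 applies. ∎

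## Bibliography

Abernethy, J. D. and Frongillo, R. M. 2012. A characterization of scoring rules for linear properties. In *Proc. of the 25th Conf. on Learning Theory*. 27.1–27.13.

Abreu, D. and Matsushima, H. 1992. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica 60*, 5, 993–1008.

Battigalli, P. and Siniscalchi, M. 2003. Rationalization and incomplete information. *Advances in Theoretical Economics 3*, 1.

Bergemann, D. and Morris, S. 2011. Robust implementation in general mechanisms. *Games and Economic Behavior 71*, 2, 261–281.

Brams, S. J. and Fishburn, P. C. 1978. Approval voting. *American Political Science Review 72*, 3, 831–847.

Chen, Y.-C., Mueller-Frank, M., and Pai, M. M. 2021. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.

de Clippel, G., Moulin, H., and Tideman, N. 2008. Impartial division of a dollar. *Journal of Economic Theory 139*, 176–191.

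Dekel, E., Fudenberg, D., and Morris, S. 2007. Interim correlated rationalizability. *Theoretical Economics 2*, 1, 15–40.

Frongillo, R. M. and Kash, I. A. 2012. General truthfulness characterizations via convex analysis. arXiv:1211.3043.

Kunimoto, T., Saran, R., and Serrano, R. 2024. Interim rationalizable implementation of functions. *Mathematics of Operations Research 49*.

Miller, N., Resnick, P., and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science 51*, 9, 1359–1373.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research 6*, 1, 58–73.

Ollár, M. and Penta, A. 2017. Full implementation and belief restrictions. *American Economic Review 107*, 8, 2243–2277.

Pearce, D. G. 1984. Rationalizable strategic behavior and the problem of perfection. *Econometrica 52*, 4, 1029–1050.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science 306*, 462–466.

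Prelec, D., Seung, H. S., and McCoy, J. 2017. A solution to the single-question crowd wisdom problem. *Nature 541*, 532–535.

Riley, B. n.d. Incentive-compatible inference from subjective opinions without common belief systems. Manuscript, University of Illinois at Urbana-Champaign.

Riley, B. 2016. *Essays in information elicitation and market design.* Ph.D. thesis, University of Illinois at Urbana-Champaign.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association 66*, 336, 783–801.

Schervish, M. J. 1989. A general method for comparing probability assessors. *The Annals of Statistics 17*, 4, 1856–1879.

Schoenebeck, G. and Tao, B. 2021. Wisdom of the crowd voting: Truthful aggregation of voter information and preferences. In *Advances in Neural Information Processing Systems 34*.
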